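# The Throughput Cost of Single-Color Cells in Multi-Path Cellular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cellular flows of Johnson and Mitra, colored entities cross a partitioned plane, and all entities on a cell move together. Their protocol never lets two colors share a cell, and they ask for strategies that do. We show how much summed throughput such strategies can gain. Let $\rho$ be the ratio of the largest to the smallest cell diameter. We construct partitions into squares and $2\times1$ rectangles on which the best throughput with at most $q$ colors per cell is $\Theta(q^{2/3}\rho^{1/3})$, for all $1\le q\le\rho$. Every single-color protocol thus loses a factor $\Omega(\rho^{2/3})$ there, even if it is centralized and steers entities individually. We then prove that this exponent is the worst possible for well-shaped cells above a constant minimum size, provided that one-lane corridors contain a bounded number of cells. On every such instance, a single-color schedule attains an $\Omega(\rho^{-2/3})$ fraction of the optimal throughput, whatever the numbers of cells and colors. Cutting each cell into four removes the condition on corridors. Our schedules are precomputed, control the sources, and assume a fixed, known set of failed cells.

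*Keywords:* distributed traffic control, swarm robotics, lower bounds, multicommodity flow

## 1. Introduction

A conveyor system carries packages over a floor of powered cells, each of which moves its whole load at once. Johnson and Mitra [1] model such systems as *multi-path cellular flows*. A polygon is partitioned into convex cells, and entities of each color must travel from a source cell to a target cell while keeping a safe distance. Their protocol remains safe when cells crash, and they estimate its throughput by simulation.

The protocol keeps at most one color on each cell [1, Invariant 3]. This is a natural rule, because entities on the same cell are hard to send in different directions. The first question in the conclusion of [1] asks for strategies without it. In this paper, we ask what the rule itself costs: how does the best protocol that obeys it compare with the best protocol that does not?

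The answer depends on the ratio $\rho$ between the largest and smallest cell sizes. Suppose that $\rho$ sources of unit size feed a road of width $\rho$ through a tree of merges. A cell of the road takes time about $\rho$ to cross, so it is used well only if each color arrives in a large batch. Batches collected in cells of size $\sigma$ contain about $\sigma^2$ entities, and the road then carries $\sigma^2/\rho$ entities per round. However, the tree has only about $\rho/\sigma$ cells of that size, so only $\rho/\sigma$ sources can work at once. The two limits meet at $\sigma=\rho^{2/3}$.

We prove that no protocol escapes this trade-off. We also show that, under the geometric assumptions of Section 2, no network is worse than this tree by more than a constant factor. Routes in a general network may cross, meet head-on, and alternate between small and large cells any number of times, so even a constant loss at each such event would be too much. Our schedule avoids these losses with three mechanisms.

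(a) *Racks* are small groups of cells that store, join, and split batches using only coupled motion.

(b) *Streams* are routes chosen so that no rack serves more than an absolute constant number of unfinished batches. This step uses planarity.

(c) A *periodic timetable* lets small and large cells work at their own time scales without interfering.

**Contributions over Previous Work.** The throughput results of [1] and its single-color predecessor [2] are simulations of particular protocols. We know of no earlier bound on the cost of the single-color rule.

(A) We give failure-free instances, satisfying both geometric assumptions of [1], whose optimal throughput with at most $q\le\rho$ colors per cell is $\Theta(q^{2/3}\rho^{1/3})$ (Theorem 1). On them, the locking rule of [1] allows throughput $O(1)$, the best single-color protocol achieves $\Theta(\rho^{1/3})$, and mixing achieves $\Theta(\rho)$.

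(B) For well-shaped cells above a constant minimum size and corridors of bounded length, we give a precomputed single-color schedule within a factor $O(\rho^{2/3})$ of every protocol (Theorem 2). In particular, mixing gains only a constant factor on such instances when the cells have comparable sizes.

**Paper Organization.** Section 2 describes the model, and Section 3 develops the basic maneuvers. Subsection 4.1 proves Theorem 1, and Subsections 4.2 and 4.3 prove Theorem 2. Related work, limitations, and a conclusion follow in Sections 5, 6, and 7.

## 2. Physical System Model

**Partitioning.** A polygon is partitioned into cells, any two of which meet, if at all, in a vertex or a whole side. Each cell is a triangle or a parallelogram. The projection property of [1] permits no other shapes, since it forces the two angles at every side to sum to at most $\pi$.

A fixed set of cells may have failed. The remaining cells form a graph $G$, in which cells are adjacent if they share a side. This graph is planar and has degree at most four. The *size* $s_i$ of cell $i$ is its diameter. We write $s=\min_i s_i$ and $\rho=\max_i s_i/s$, where $i$ ranges over $G$.

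**Entities and Movement.** Entities are discs of radius $l$. Each color has a source cell and a target cell, and all these cells are distinct. Other colors may pass through them.

In a round, each cell translates its entities by a common vector of length at most $v$, where $0<v<l$. An entity whose center moves toward a side and ends within distance $l$ of it is transferred to the neighbor. As in [1], its line of motion is extended to the side, and its center is placed at distance $l$ beyond that point along the normal. Entities that reach their targets are removed, and then sources may create entities. The protocol chooses the speed of each cell and decides when and where on its source an entity is created.

An execution starts with all cells empty. It is *safe* if, after every round, each entity lies within a non-faulty cell and centers on the same cell are at least $D=2l+r_s$ apart. Here $r_s$ is the required gap.

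**Throughput.** The *throughput* of an execution is the limit superior of the average number of deliveries per round, summed over all colors. We compare its suprema over three classes of safe executions:

- $\lambda_1$, for executions with at most one color on each cell after every round;
- $\lambda_{\rm mix}$, for executions with no restriction on colors;
- $\lambda_{\rm free}$, for executions in which, in addition, each entity has its own movement vector.

Thus $\lambda_1\le\lambda_{\rm mix}\le\lambda_{\rm free}$.

**Geometric Assumptions.** A *chain* is a path in $G$ all of whose cells have degree two. An *$(\alpha,b)$-instance* satisfies the following assumptions.

**Assumption 1** (Shape and Size). Each cell of $G$ has diameter at most $\alpha$ times its inradius. Also, $s\ge s_0$, where $s_0$ is a sufficiently large constant.

**Assumption 2** (Short Corridors). No chain has more than $b$ cells.

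Constants, including $s_0$ and those in asymptotic notation, may depend on $l,r_s,v,\alpha,b$ and on nothing else. Every altitude of a cell is at least twice its inradius. Hence each side of cell $i$ has length at least $2s_i/\alpha$, each angle has sine at least $2/\alpha$, and neighboring cells have sizes within a factor $\alpha$.

## 3. Traffic Control Maneuvers

Our schedules fix every move and every creation in advance. Deleting entities from such a schedule preserves safety and any bound on the colors per cell. We may therefore describe a periodic schedule as though it had always been running, and obtain an execution by omitting the entities present at time zero. For the same reason, it does no harm if an entity meets its target earlier than planned. The system holds a bounded number of entities, so throughput equals the rate of creation.

All our moves are parallel to a side of the moving cell. These directions are permitted by the projection property of [1].

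**Arrays.** Let $a=\alpha D$. A $p\times p'$ *array* on cell $i$ is a set of entities with centers
$$x+a(\xi u+\eta u'),\qquad \xi\in\{1,\dots,p\},\quad \eta\in\{1,\dots,p'\},$$
where the *axes* $u,u'$ are unit vectors along two non-parallel sides of $i$. Consecutive lines of an array, in either direction, are at least $2a/\alpha=2D$ apart, so an array is safe.

The array *fits* if $p,p'\le\varepsilon s_i$, for a small constant $\varepsilon$. Between maneuvers it is centered at the centroid of its cell. If a side $e$ is parallel to an axis, the lines of the array parallel to $e$ are its *$e$-rows*. The first lemma moves rows between neighbors.

**Lemma 1.** *Let cells $i$ and $i'$ share a side $e$. Suppose that $i$ holds an array whose $e$-rows have $p$ entities each, and that $i'$ either is empty or holds such an array too. Then any number of $e$-rows, nearest first, can be moved from $i$ and appended to the array on $i'$ at its end facing $e$, provided that the arrays fit before and after. This is safe, moves only these two cells, and takes $O(s_i)$ rounds. If $i'$ was empty, the second axis of its new array may be chosen along any side not parallel to $e$.*

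*Proof.* Each of the two cells contains a route of at most two side-parallel segments from its centroid to the midpoint of $e$. In a parallelogram it is one segment. In a triangle it passes through the barycentric points
$$(\tfrac13,\tfrac13,\tfrac13),\quad(\tfrac16,\tfrac12,\tfrac13),\quad(0,\tfrac12,\tfrac12).$$
The route approaches $e$ monotonically and stays at distance $\Omega(s_i)$ from the other sides.

Move the array on $i$ along its route until its first row is at distance $l+D$ from $e$. Then advance it along its second axis in steps of length $a$. Each step takes $O(1)$ rounds and transfers exactly one row. All rows travel along the same lines, so they land on the same $p$ points of $i'$. These points are spaced $a$ apart on a line parallel to $e$.

Before each step, cell $i'$ positions its array so that the landing points form its next row, and it stands still during the step. The first position is reached by following the route and then sliding parallel to $e$. Each later position is one step of length $a$ away from $e$ along the second axis.

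Finally, both arrays move along translates of the reversed routes, and two short side-parallel moves center each of them. All entities stay within $O(\varepsilon s_i+1)$ of the routes. Since a nonempty array fits, this distance is $O(\varepsilon s_i)$. For small enough $\varepsilon$, no entity therefore comes within $l$ of another side. ∎

We call one application of Lemma 1 a *transfer*. Between rectangles, a transfer merely translates the pattern that it moves.

In general, an array can follow any walk through empty cells in which it fits. On entering a cell, it takes its second axis along the exit side, unless that side is parallel to the entry side. The *row length* with which a $p\times p'$ array crosses a side is $p$ or $p'$. It stays the same when consecutive sides are parallel or equal, and switches to the other dimension otherwise.

**Racks.** Fix a constant $Q\ge2$. A *rack* is a path $z_{-Q},\dots,z_Q$ in $G$ together with a further neighbor $z^*$ of $z_0$. It has $Q$ movable *slots*, which rest on $z_{-1},\dots,z_{-Q}$. Each slot is empty or contains a single-color array that fits in every cell of the rack.

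Let $e_0$ be the side between $z_{-1}$ and $z_0$. The *width* of a stored array is the row length with which it would cross $e_0$ if moved along the path. Its other dimension is its *depth*. The next lemma shows that a rack can retrieve, join, and split its arrays.

**Lemma 2.** *Each of the following takes $O(1)$ transfers, keeps one color per cell, and preserves the widths and depths of all other stored arrays.*

*(a) Any slot can be brought to any cell of the rack and returned. While it is there, a square array may leave it or, if it is empty, enter it.*

*(b) Suppose that slot $B$ is empty or has the same color and width as slot $A$. Then any part of the depth of $A$ can be moved to $B$, provided that the result fits.*

*(c) Statement (b) also holds with width and depth exchanged.*

*Proof.* Number the slots from $z_{-1}$. To exchange slots $t$ and $t+1$, move the first $t-1$ slots to the positive arm, slot $t$ to $z^*$, and slot $t+1$ to the positive arm. Then bring back slot $t$, slot $t+1$, and the others, in that order. The slots can therefore be put in any order.

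For (a), a slot reaches $z_t$ with $t\le0$ if we order it last and shift the whole line of slots. It reaches $z_t$ with $t>0$ if we order it first and shift the line. It reaches $z^*$ if we order it first and move it alone.

For (b), order $B$ first and $A$ second, advance them to $z_0$ and $z_{-1}$, and transfer rows across $e_0$.

For (c), at least one $z'\in\{z_1,z^*\}$ meets $z_0$ in a side not parallel to $e_0$. Advance $B$ to $z'$ and $A$ to $z_0$, and transfer rows across that side. The row length there is the depth.

In each case, undo the moves of the slots afterward. During each stay on a cell an array uses at most two of its sides, so its axes can be chosen as needed. No array passes between $z_1$ and $z^*$ without visiting $z_{-1}$. The pairs of distinct rack sides that are crossed consecutively thus form a tree. It follows that an unaltered array has the same row length whenever it crosses $e_0$. ∎

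## 4. Analysis of Throughput

### 4.1. Limits of Color Separation on a Tree

Fix a constant $\mu\ge\max\{s_0,1/\varepsilon,4l\}$. We define a partitioned polygon $\mathcal T_j$ with *base* $[-w/2,w/2]\times\{0\}$, where $w=2^j\mu$. It contains the square *stem* $[-w/2,w/2]\times[0,w]$, and $\mathcal T_0$ contains nothing else. For $j\ge1$, it also contains the *head* $[-w/2,w/2]\times[w,3w/2]$ and two copies of $\mathcal T_{j-1}$. The copies point left and right, and their bases are the vertical sides of the head.

By induction, $\mathcal T_j$ lies in $[-3w/2,3w/2]\times[0,2w]$ and meets the horizontal axis only in its base. Indeed, the right copy lies in $[w/2,3w/2]\times[w/2,2w]$ and meets the left side of this box only in its own base. The left copy is symmetric. Hence the cells do not overlap, and their union is a simple polygon.

For $n\ge1$, the instance $\mathcal I_n$ consists of $\mathcal T_n$ and its reflection in the horizontal axis. No cell has failed. We call each copy of $\mathcal T_j$ a *node of level $j$*, and give its stem and head the same level.

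Each upper node $x$ has a lower *partner* $x'$. The two roots are partners. If a child $y$ lies in a given direction from the head of $x$, then $y'$ is the child lying in that direction from the head of $x'$. This is well defined because partners point along parallel lines. Each upper leaf is the source of its own color, and its partner is the target.

The instance has $\rho=2^n$ colors, size ratio $\rho$, and $O(\rho)$ cells. It is an $(\alpha,b)$-instance for all $\alpha\ge5$ and $b\ge2$. As its cells are rectangles, it also satisfies the projection and transfer feasibility assumptions of [1].

The following lemma applies to every way of storing, reordering, or reversing entities.

**Lemma 3.** *Let $1\le q\le\rho$. A safe execution of $\mathcal I_n$ with at most $q$ colors per cell has throughput $O(q^{2/3}\rho^{1/3})$, even if entities move individually.*

*Proof.* Set $\sigma=(q\rho^2)^{1/3}$ and $W=\lceil\rho^2/\sigma\rceil$. Call an upper cell of level $j$ *large* if $2^j>\sigma$, and *small* otherwise. There are at most $2\rho/2^j$ upper cells of level $j$, and each holds $O(4^j)$ entities. So there are $O(\rho/\sigma)$ large cells, and the small cells together hold $O(\rho\sigma)$ entities.

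We count the entities created in an arbitrary window of $W$ rounds. Call a color *fast* if one of these entities has that color and enters the lower half within the window. Before it first does so, the entity crosses the upper root stem from the head to the base. It stays on that cell for at least $(\rho\mu-2l)/v=\Omega(\rho)$ rounds of the window. The cell holds at most $q$ colors at a time, so there are $O(qW/\rho)$ fast colors.

Call a color *stored* if it is present on a large cell at the end of the window. There are $O(q\rho/\sigma)$ stored colors.

A source holds $O(1)$ entities, so each fast or stored color accounts for $O(W)$ creations. Every other entity created in the window is on a small cell when the window ends. The number of creations per round is therefore
$$O\!\left(\frac{qW}{\rho}+\frac{q\rho}{\sigma}+\frac{\rho\sigma}{W}\right)=O\!\left(\frac{q\rho}{\sigma}+\frac{\sigma^2}{\rho}\right)=O(q^{2/3}\rho^{1/3}).\qquad∎$$

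Coupled motion attains this bound. The schedule mixes colors at the lowest levels, enlarges the batches at the middle levels, and only forwards them at the top.

**Lemma 4.** *For $1\le q\le\rho$, the instance $\mathcal I_n$ has a safe execution with coupled motion, at most $q$ colors per cell, and throughput $\Omega(q^{2/3}\rho^{1/3})$.*

*Proof.* Let $h=\lfloor\log_2q\rfloor$ and $k=\lceil(2n+h)/3\rceil$, so that $h\le k\le n$. Declare all upper nodes of level $k$ *active*. An active node of level $j\ge1$ has two active children if $j\le h$, and one if $j>h$.

The *load* of an active leaf is one entity of its color. A *slab* of any other active node consists of two child loads side by side. If both children are active, each supplies the load on its own side. Otherwise the active child supplies both. The load of the node consists of two slabs stacked into a $2^j\times2^j$ array. It fits in every cell of level at least $j$, and it involves at most $2^h\le q$ colors.

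Let $P_0$ be a large constant. Put $P_j=2P_{j-1}$ for $1\le j\le h$, and $P_j=4P_{j-1}$ for $h<j\le k$. An active node $x$ of level $j\ge1$ and its partner $x'$ each take a *turn* every $P_{j-1}$ rounds.

- In a turn of $x$, its head receives one load from the stem of each active child. If the head then holds a slab, it passes the slab to the stem of $x$.
- In a turn of $x'$, its head, if empty, receives one slab from its stem. It then passes one load to the stem of the partner of each active child of $x$.

In $P_j$ rounds, the stem of $x$ gains one load and the stem of $x'$ loses one. Transfers only translate patterns, so each child load reaches the partner of the node that built it.

Every $P_k$ rounds, each load of level $k$ makes a *trip* from its stem to its partner's stem. A trip takes $O(2^n)$ rounds, because cell sizes along it grow and shrink geometrically. We run the $2^{n-k}$ trips one after another. This is possible for large $P_0$, since
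$$P_k=P_0\,2^{2k-h}\ge P_0\,2^{2n-k}.$$

It remains to keep the two users of each stem apart. A *visit* to a node is a turn of its parent or, at level $k$, the transfer of the trip that involves its stem. Visits to a node of level $j$ have period $P_j$. Pad its visits and its own turns to $C2^j$ rounds each, for a constant $C$, counting only the unpadded part of a turn as a visit to the children. Take $P_0\ge4C$, so that $P_{j-1}\ge2C2^j$.

Working from level $k$ toward the leaves, time the turns of each node so that one begins just after each visit. Turns and visits then never overlap, and exactly $P_j/P_{j-1}$ turns separate consecutive visits. Each active source creates one entity after each visit.

The throughput is $2^{n-k}4^k/P_k=2^{n+h-k}/P_0=\Omega(q^{2/3}\rho^{1/3})$. ∎

The two lemmas give our first theorem.

**Theorem 1.** *For $1\le q\le\rho=2^n$, the optimal throughput of $\mathcal I_n$ with at most $q$ colors per cell is $\Theta(q^{2/3}\rho^{1/3})$, whether motion is coupled or individual. In particular, $\lambda_1=\Theta(\rho^{1/3})$ and $\lambda_{\rm mix}=\Theta(\rho)$.*

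To come within a constant factor of the optimum on $\mathcal I_n$, a protocol must therefore put a constant fraction of all colors on one cell.

The *Lock* subroutine of [1] is designed to admit one color at a time to the cells where routes overlap. In $\mathcal I_n$ these are all cells except the leaves. Under that rule only one source can release entities in a round, and the throughput is $O(1)$.

### 4.2. Routing Streams through Clusters

We now consider an arbitrary $(\alpha,b)$-instance. Give each edge of $G$ a capacity equal to the length of its side. Let $F$ be the largest total value of a fractional multicommodity flow from the sources to their targets. This value bounds every protocol.

**Lemma 5.** *Under Assumption 1 alone, $\lambda_{\rm free}=O(F)$.*

*Proof.* An entity that crosses a side $e$ starts the round within distance $O(1)$ of it. By safety, $O(|e|)$ entities cross $e$ per round. Give weight $1/t$ to the walk of each entity delivered in the first $t$ rounds. The resulting flow exceeds the capacities by at most a constant factor. ∎

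We use two published results.

**Planar routing** (Séguin-Charbonneau and Shepherd [3]; see [5] for the formulation with capacities). *Suppose that a planar graph with integer edge capacities carries a fractional flow of total value $\Phi$ between given pairs of vertices, with at most one unit per pair. Then $\Omega(\Phi)$ of the pairs can be joined by paths that use each edge at most twice its capacity.* Pairs may be repeated, so the limit of one unit is no restriction here.

**Scheduling with bounded queues** (Leighton, Maggs, and Rao [6]; see also [7]). *Suppose that each job must be served, for one step each, by a given sequence of at most $d$ distinct machines, and that each machine is needed by at most $\gamma$ jobs. Then there is a schedule of $O(\gamma+d)$ steps in which each machine serves at most one job per step. After every step, at most $\kappa$ unfinished jobs were last served by any one machine, where $\kappa$ is an absolute constant.*

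Fix $Q=\kappa+115$. The components of $G$ can be treated separately, so assume that $G$ is connected and $F>0$.

If $G$ has diameter less than $2(2Q+b+1)$, it has $O(1)$ cells, all of size $\Theta(s)$, and $F=O(s)$. Sending square arrays of side $\lfloor\varepsilon s\rfloor$ and of one color, one at a time, already gives throughput $\Omega(F)$. We therefore assume that the diameter is at least $2(2Q+b+1)$. The next lemma is the only place where Assumption 2 is used.

**Lemma 6.** *The graph $G$ can be partitioned into connected clusters of $O(1)$ cells, each with a designated rack.*

*Proof.* Every cell begins a shortest path with $2Q+b+1$ cells. One of the middle $b+1$ cells has degree at least three. A shortest path has no chords, so this cell has a neighbor off the path. Hence a whole rack lies within distance $2Q+b+1$ of every cell.

Choose a maximal family of disjoint racks. Every cell is within distance $2Q+b+1$ of one of them. Grow the clusters from these racks by simultaneous breadth-first search. They have bounded size because $G$ has bounded degree. ∎

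Between operations, entities are kept only in slots. A square array can be passed between the racks of adjacent clusters with $O(1)$ transfers. To do so, take a shortest path between the racks inside the two clusters, and apply Lemma 2(a) at its ends. In the same way, a square array can be brought to a rack from a source in its cluster, or delivered to a target there. We keep one *spare* slot in each rack so that such passes can be chained.

Let $H$ be the simple planar graph obtained by contracting the clusters. Attach two new leaves to each cluster, one representing its sources and the other its targets. The degrees of $H$ are bounded.

Assign each edge of $H$ to an incident cluster, its *host*, so that no cluster hosts more than seven edges. For edges between clusters, repeatedly remove a cluster with at most five remaining neighboring clusters, and let it host the edges to them. Each cluster also hosts the edges to its two leaves. The bound of seven does not depend on $Q$, although the degrees of $H$ do.

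The *level* of a cluster $X$ is $\ell(X)=\lfloor\log_2(\min_{i\in X}s_i/s)\rfloor$. The level $\ell(f)$ of an edge $f$ is the least level of a cluster incident to it. Cells within two clusters of $X$ have size $\Theta(s2^{\ell(X)})$. For large enough $s_0$, we can thus choose a positive integer $g=\Theta(s)$ such that a square array of side $g2^{\ell(X)}$ fits in all these cells, for every $X$.

Set
$$n=\lfloor\log_2\rho\rfloor,\qquad k=\lceil2n/3\rceil,\qquad U=2^{n-k}.$$
An edge is *narrow* if its level is less than $k$, and *wide* otherwise. A *stream* is a color together with a simple path in $H$ from its source leaf to its target leaf.

**Lemma 7.** *There is a multiset of $\Omega(F/(g2^k))$ streams that uses each narrow edge at most twice and each wide edge at most $2U$ times.*

*Proof.* Project a maximum flow from $G$ to $H$. An edge $f$ between clusters represents $O(1)$ sides, so it carries $O(g2^{\ell(f)})$ units. The same holds for an edge to a leaf, because its flow crosses the sides of $O(1)$ source or target cells.

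Divide the flow by a suitable constant multiple of $g2^k$. It then respects capacity $1$ on narrow edges and capacity $U$ on wide edges. Apply the planar routing theorem. ∎

### 4.3. Scheduling Single-Color Batches

We next run every stream at rate $\Omega(g)$. A *block of rank $j$* is a single-color square array of side $g2^j$. Let $K$ be a large constant, and let $T$ be a power of two with
$$Kg4^k\le T<2Kg4^k.$$
On an edge $f$, each stream will carry blocks of rank $j=\min\{\ell(f),k\}$, one every $T_j=4^{j-k}T$ rounds. Its rate is then $g^24^k/T=\Omega(g)$ on every edge.

The work is divided into periodic *tasks*. Each task is *based* at a cluster and uses only clusters within distance two of its base. One run of a task consists of $O(1)$ transfers.

**Converters.** Whenever two consecutive edges of a stream are not both wide, we create a *converter* task, based at the cluster between them. It has four slots, called input, strip, sheet, and output. These lie in the host of one of its narrow edges.

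Suppose that the rank rises from $j$ to $j'\ge j$, and write $p=g2^j$ and $r=2^{j'-j}$. The task runs every $T_j$ rounds and does the following.

1. It appends the input block to the strip, by Lemma 2(b).
2. If the strip now has depth $rp$, it appends the strip to the sheet, by Lemma 2(c).
3. If the sheet now has width $rp$, it moves the sheet to the output.

The output receives one block of rank $j'$ every $r^2T_j=T_{j'}$ rounds. If the rank falls, the converter performs the inverse operations in reverse order, with the period of the lower rank.

The converters divide each stream into *legs*. A leg is either one narrow edge or a maximal sequence of wide edges. It starts at a source or an output slot, and it ends at an input slot or a target.

**Narrow Legs.** A narrow leg of rank $j$ has one task, based at an incident cluster. Every $T_j$ rounds, it passes one block from the start of the leg to its end.

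**Wide Legs.** View each wide leg as the sequence of clusters that it meets. By Lemma 7, each cluster lies on at most $\gamma$ wide legs, for some positive integer $\gamma=O(U)$. There may be too many legs to give each its own slot, so they must share.

Divide each leg into windows of exactly $\gamma$ consecutive clusters and a shorter remainder. Each window contains $\gamma$ clusters, and each cluster lies in at most $\gamma$ windows. By Hall's theorem, the windows have distinct representative clusters. Cut each leg after each representative that is not its last cluster, and give the cut a *cut slot* in that cluster. The resulting pieces have at most $2\gamma$ clusters each, and every cluster has at most one cut slot.

Apply the scheduling theorem with the pieces as jobs and the clusters as machines. Pad the schedule to $L=O(U)$ steps, where $L$ is a power of two. Each cluster $X$ on a wide leg has one task of period $T/L$, whose runs perform its steps of this schedule cyclically.

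To serve a job, $X$ fetches the block from the previous cluster, or from the start of the piece if $X$ is first. It puts the block in one of its own $\kappa+1$ *queue slots*, or at the end of the piece if $X$ is last. Each piece thus carries one block of rank $k$ every $T$ rounds.

The racks have room for all these slots. A narrow edge carries at most two streams, each with at most two converters next to that edge. It therefore accounts for at most $16$ slots. Including the cut, queue, and spare slots, a rack needs at most
$$7\cdot16+1+(\kappa+1)+1=Q.$$
All arrays fit, because the blocks, strips, and sheets of a task based at $X$ have dimensions at most $g2^{\ell(X)}$.

The next lemma shows that there is also enough time. Its proof is where the choice of $k$ matters.

**Lemma 8.** *For large enough $K$, the tasks can be given phases so that no two runs that use a common cluster overlap.*

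*Proof.* A run of a task based at $X$ takes $O(g2^{\ell(X)})$ rounds. We claim that its period is $\Omega(Kg2^{\ell(X)})$.

For a converter or a narrow leg, the period is $T_j\ge Kg4^j$, where $j$ is the level of a narrow edge at $X$. The claim follows from $j\ge\max\{0,\ell(X)-O(1)\}$. For the remaining tasks, the inequality $3k\ge2n$ gives
$$T/L=\Omega(Kg\,2^{3k-n})=\Omega(Kg\,2^n),$$
and $\ell(X)\le n$. In particular, for large $K$ the runs of one task do not overlap each other.

Each cluster is the base of $O(1)$ tasks, so each task shares clusters with $O(1)$ others. The base levels of two such tasks differ by $O(1)$.

Choose the phases one task at a time. Consider a new task with period $P$ and duration $d$, and an earlier one with period $P'$ and duration $d'$ that shares a cluster with it. Both periods are powers of two, so whether they overlap depends only on the difference of their phases modulo $\min\{P,P'\}$. The earlier task excludes at most a fraction
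$$\frac{d+d'}{\min\{P,P'\}}=O(1/K)$$
of the phases in $\{0,\dots,P-1\}$. For large $K$, some phase remains. ∎

We can now prove the general guarantee.

**Theorem 2.** *Every $(\alpha,b)$-instance satisfies*
$$\lambda_1=\Omega(\rho^{-2/3}F)=\Omega(\rho^{-2/3}\lambda_{\rm free}).$$

*Proof.* Run the tasks with the phases of Lemma 8. We check that every run finds the blocks and the empty slots that it needs.

An input, output, or cut slot for rank $j$ is filled by one task and emptied by another. Both events recur with period exactly $T_j$, and the runs that perform them do not overlap. The events therefore alternate.

The tasks for wide legs have a common period, and their phases lie within one period. Step $t$ at a cluster thus starts before step $t+1$ at any neighboring cluster, and by Lemma 8 it also finishes first. So a block is in place when its next service begins. When a cluster starts step $t$, all departures from its queue scheduled before that step have occurred. It then holds at most $\kappa$ queued blocks, and a queue slot is free.

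Simultaneous runs use disjoint cells. By Lemmas 1 and 2, the execution is safe and has at most one color on each cell. Every stream has rate $\Omega(g)$, so Lemma 7 gives throughput $\Omega(F/2^k)$. Finally, $2^k\le2\rho^{2/3}$, and Lemma 5 gives the second bound. ∎

Together, the two theorems determine the cost of the single-color rule.

**Corollary 9.** *Fix $\alpha\ge5$ and $b\ge2$. Over all $(\alpha,b)$-instances with $F>0$ and size ratio at most $\rho$, the suprema of $\lambda_{\rm mix}/\lambda_1$ and of $\lambda_{\rm free}/\lambda_1$ are both $\Theta(\rho^{2/3})$.*

Failures can create long chains. One subdivision of the cells is enough to handle them.

**Corollary 10.** *Suppose that an instance satisfies Assumption 1, with any fixed set of failed cells and with $s$ at least twice the constant $s_0$ for $b=4$. Cut each non-faulty cell along its midlines into four independently controlled cells, and place each source and target on one piece of its cell. The new instance has a safe single-color execution whose throughput is $\Omega(\rho^{-2/3})$ times the value of $\lambda_{\rm free}$ for the original instance.*

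*Proof.* Subdivision preserves $\alpha$ and $\rho$. A piece of a parallelogram has degree two only if both its neighbors lie in that parallelogram. A piece of a triangle with degree two is adjacent to the central piece, which has degree three. Hence no chain has more than four cells.

The flow through an original cell $i$ is $O(s_i)$, and its four pieces are connected through sides of length $\Omega(s_i)$. Subdivision therefore reduces $F$ by at most a constant factor. Apply Theorem 2 to the new instance and Lemma 5 to the original one. ∎

**Summary of Results.** On the tree instances, a limit of $q$ colors per cell costs a factor $\Theta((\rho/q)^{2/3})$. For $q=1$, no $(\alpha,b)$-instance is worse by more than a constant factor. The numbers of cells and colors, the lengths of the routes, and the number of crossings do not enter the bound.

## 5. Related Work

The model and the question come from Johnson and Mitra [1], who extend the single-color square grids of [2]. Their simulations show throughput falling as routes overlap. Theorem 1 separates the loss due to locking from the loss that every single-color protocol must accept.

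Uniform motion of many particles is also studied in the tilt model. There, Becker et al. [14] and Fekete et al. [15] rearrange particles using global commands and fixed obstacles. In cellular flows the commands are local, and we measure a sustained rate of delivery.

The cost of an operating restriction has been studied for flows over time. Groß and Skutella [12] treat the absence of intermediate storage, and Arulselvan, Groß, and Skutella [13] treat one-way edges. Commodities may share an edge freely in both settings.

Our proofs borrow several tools. Constant-congestion routing in planar graphs is due to Chekuri, Khanna, and Shepherd [4], and congestion two is due to [3]. Schedules with bounded queues come from [6]. Related ways of cutting routes and sharing buffers appear in Scheideler's monograph [8], and Andrews et al. [9] construct periodic schedules with constant queues. Reordering slots with a siding is a standard device of pebble motion [10]. The shape of $\mathcal I_n$ is an H-tree layout of a fat-tree [11].

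## 6. Discussion

**Progress of Every Color.** Summed throughput does not require that every color be served, and the streams of Lemma 7 may omit some. This is easily repaired. Our schedule delivers each entity within a bounded time, so it can pause its sources and let the system drain. It can then send one entity of each color whose source and target are connected, and resume. Doing this rarely costs an arbitrarily small fraction of the throughput. We do not prove that each color receives a proportional share.

**Failures and Stabilization.** Lemma 3 holds regardless of communication or computing power. The schedule of Theorem 2 uses a common clock and global knowledge of the surviving cells. We do not claim that it recovers from failures that occur while it runs.

**Long Corridors and Several Colors.** We do not know whether Theorem 2 holds for unbounded chains without subdivision. A long chain contains no rack, so streams cannot pass each other inside it. We also leave open whether the factor $(\rho/q)^{2/3}$ is the worst case over all $(\alpha,b)$-instances when $q$ grows with $\rho$.

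## 7. Conclusion

For well-shaped cells above a constant size and corridors of bounded length, keeping one color per cell costs a factor $\Theta(\rho^{2/3})$ in worst-case summed throughput. The mixing strategies that Johnson and Mitra ask for can thus gain a polynomial factor when small sources feed large cells. When cell sizes are comparable, routing and scheduling alone come within a constant factor of the optimum.

## References

[1] T. T. Johnson, S. Mitra, Safe and stabilizing distributed multi-path cellular flows, *Theoretical Computer Science* 579 (2015). Our references follow the version arXiv:1209.2058.

[2] T. T. Johnson, S. Mitra, K. Manamcheri, Safe and stabilizing distributed cellular flows, in: *Proc. ICDCS*, 2010.

[3] L. Séguin-Charbonneau, F. B. Shepherd, Maximum edge-disjoint paths in planar graphs with congestion 2, in: *Proc. FOCS*, 2011.

[4] C. Chekuri, S. Khanna, F. B. Shepherd, Edge-disjoint paths in planar graphs with constant congestion, *SIAM Journal on Computing* 39 (2009).

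[5] C. Chekuri, G. Naves, F. B. Shepherd, Maximum edge-disjoint paths in $k$-sums of graphs, arXiv:1303.4897.

[6] F. T. Leighton, B. M. Maggs, S. B. Rao, Packet routing and job-shop scheduling in $O$(congestion + dilation) steps, *Combinatorica* 14 (1994) 167–186.

[7] T. Rothvoß, A simpler proof for $O$(congestion + dilation) packet routing, arXiv:1206.3718.

[8] C. Scheideler, *Universal Routing Strategies for Interconnection Networks*, LNCS 1390, Springer, 1998.

[9] M. Andrews, A. Fernández, M. Harchol-Balter, T. Leighton, L. Zhang, General dynamic routing with per-packet delay guarantees of $O$(distance + 1/session rate), *SIAM Journal on Computing* 30 (2000).

[10] D. Kornhauser, G. Miller, P. Spirakis, Coordinating pebble motion on graphs, the diameter of permutation groups, and applications, in: *Proc. FOCS*, 1984.

[11] C. E. Leiserson, Fat-trees: universal networks for hardware-efficient supercomputing, *IEEE Transactions on Computers* C-34 (1985).

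[12] M. Groß, M. Skutella, A tight bound on the speed-up through storage for quickest multi-commodity flows, arXiv:1406.4799.

[13] A. Arulselvan, M. Groß, M. Skutella, Graph orientation and flows over time, arXiv:1409.3081.

[14] A. T. Becker, E. D. Demaine, S. P. Fekete, J. Lonsford, R. Morris-Wright, Particle computation: complexity, algorithms, and logic, arXiv:1712.01197.

[15] S. P. Fekete, J. Friemel, J.-M. Reinhardt, C. Scheffer, Reconfiguration of externally controlled particles in simple, constructible domains, arXiv:2611.37557.
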